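\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}{Algorithm}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tC}{\tilde{\mathcal{C}}^{\gamma}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bhc}{\hat{\mathbf{c}}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{A short proof of the error bound under the approximate
maximum-likelihood certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{approximate maximum-likelihood certificate} (AMLC) of
Goldenberg and Burshtein accepts a decoded codeword whose cost is
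within a fixed gap of the linear programming optimum. They bounded the
frame error probability given acceptance, for a random LDPC code on a
discrete memoryless binary-input output-symmetric channel under
symmetric belief propagation decoding. Their bound depends on the
average distance spectrum and holds at a confidence level supplied by
a Monte Carlo test. A short, self-contained proof of this theorem is
presented. It consists of one relabeling of the code symbols, one
binomial estimate and one application of Jensen's inequality.
Expurgation requires no separate analysis. For codes that pass the
minimum distance test, the proof also removes a factor of two from the
distance spectrum, at the same confidence level.
\end{abstract}

\section{Introduction}
The linear programming (LP) decoder of Feldman, Wainwright and
Karger~\cite{FWK} minimizes the maximum-likelihood (ML) cost over a
polytope which contains the code. Its optimal value is therefore a
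lower bound on the cost of every codeword, even when the optimal point
is fractional.

Goldenberg and Burshtein~\cite{GB} used this fact to detect errors of
the belief propagation (BP) decoder. Their \emph{approximate ML
certificate} (AMLC) holds when BP returns a codeword whose cost is
within $\delta$ of the LP value. For an LDPC ensemble on a discrete
memoryless binary-input output-symmetric (MBIOS) channel, they bound
the frame error probability given the AMLC, at a confidence level
found by simulation \cite[Theorem~1]{GB}. Codes with small minimum
distance are screened out with the algorithm of~\cite{BG}.

The bound is of the type known as the generalized second Duman-Salehi
(DS2) bound~\cite{DS,Div,SS}. Hof, Sason and Shamai~\cite{HSS}
obtained related bounds, and a message independence property, for
decoders which may declare an erasure. The usual derivation
\cite{SS,SSo} starts from Gallager's 1965 bound~\cite{Gal65} for a
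fixed code and applies Jensen's inequality over the channel output.
The proof in~\cite{GB}, which is the only earlier proof of the theorem
known to us, follows this route and then applies Jensen's inequality
again over the ensemble. It also uses two separate message
independence lemmas, an estimate of the expurgated distance spectrum,
and a null hypothesis with two alternatives.

In this paper we prove the theorem, in the same setting, by a shorter
argument. First, a single relabeling shows that the error pattern and
the certificate are jointly independent of the message. Second, we
condition on the channel output rather than on the code. The spectrum
then enters linearly and is averaged at once, so that neither
Gallager's bound nor a second convexity step is needed. Third, we
never pass to the expurgated ensemble. We bound a joint probability in
the original ensemble, and divide by the one probability which the
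simulation measures. This removes the spectrum estimate, the hypothesis
needed to justify it, and the factor of two which it costs.

The individual tools are known. The symmetry of BP is due to Richardson
and Urbanke~\cite{RU}, and that of the polytope to~\cite{FWK}.
Conditioning on the output before averaging over the code is the order
used in random coding proofs \cite[Section~5.6]{Gal68}. Our Jensen step
is the H\"older change-of-measure inequality for an event, which Atar
and Merhav~\cite{AM} applied to decoding errors. The certificate, the
test and its confidence level are those of~\cite{GB}. Our contribution
is the shorter route through these tools, and all steps are proved
below.

Section~\ref{sec:prelim} defines the decoders and the certificate, and
Section~\ref{sec:main} derives the theorem. Section~\ref{sec:disc}
compares it with the statement in~\cite{GB}, and
Section~\ref{sec:concl} concludes.

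\section{Preliminaries}\label{sec:prelim}
A binary linear code $\cC$ is given together with a Tanner graph on
$N$ variable nodes. The neighborhoods of variable node $i$ and check
node $j$ are $\cN_i$ and $\cN_j$, and $\cC_j$ is the set of even-weight
words on $\cN_j$. The number of codewords of Hamming weight $h$ is
$A_h$. The channel is discrete and memoryless, with transition
probabilities satisfying $Q(y|1)=Q(-y|0)$. We write
$Q(\by|\bc)=\prod_i Q(y_i|c_i)$.

Given the channel output $\by$, the LP decoder minimizes
\[
D_{\by}(\bx)=-\sum_{i=1}^N
\bigl[(1-x_i)\ln Q(y_i|0)+x_i\ln Q(y_i|1)\bigr]
\]
over the polytope
\[
\cP=\{\bx\in[0,1]^N:\ \bx|_{\cN_j}\in\conv(\cC_j)\text{ for all }j\}.
\]
This cost differs from the log-likelihood ratio cost of~\cite{FWK,GB}
by a term which does not depend on $\bx$. With $0\ln 0=0$, it remains
meaningful when some of the ratios are infinite.

The BP decoder starts with all check-to-variable messages equal to $1$
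and iterates, for $b\in\{0,1\}$,
\begin{align}
\mu_{i\to j}(b)&=Q(y_i|b)\prod_{j'\in\cN_i\setminus\{j\}}
   \mu_{j'\to i}(b),\label{eq:var}\\
\mu_{j\to i}(b)&=\sum_{\bg\in\cC_j:\,g_i=b}\
   \prod_{i'\in\cN_j\setminus\{i\}}\mu_{i'\to j}(g_{i'}).
   \label{eq:chk}
\end{align}
Its decision on bit $i$ maximizes
$Q(y_i|b)\prod_{j\in\cN_i}\mu_{j\to i}(b)$. Ties are broken by fair
coins, which ensures the decoder symmetry used in \cite[(32)]{GB}. The
decoder stops after a prescribed number of iterations or, optionally,
as soon as its decisions form a codeword. Its output is $\bhc$.

For a proximity gap $\delta\ge0$, the AMLC is the event
\begin{equation}\label{eq:amlc}
\cA=\Bigl\{\bhc\in\cC,\ \
D_{\by}(\bhc)\le\min_{\bx\in\cP}D_{\by}(\bx)+\delta\Bigr\}.
\end{equation}
Since $\bzero\in\cP$, and $D_{\by}(\bc)=-\ln Q(\by|\bc)$ for binary
$\bc$,
\begin{equation}\label{eq:near}
\cA\quad\Longrightarrow\quad e^{\delta}Q(\by|\bhc)\ge Q(\by|\bzero).
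\end{equation}

\section{The error probability under the certificate}\label{sec:main}
Draw $\cC$ at random from an LDPC ensemble $\cC^0$ of block length
$N$, and transmit a codeword $\bc_m\in\cC$ chosen by any rule. Let
$LB(\cC)$ be any lower bound on the minimum distance, such as that
of~\cite{BG}. For an expurgation depth $\gamma>0$, put
\[
\tC=\{\cC\in\cC^0:\ LB(\cC)>\gamma\}.
\]
To treat the original and expurgated ensembles together, let $\cS$ be
any set of codes with $\tC\subseteq\cS\subseteq\cC^0$. The quantity to
be bounded is
\begin{equation}\label{eq:ratio}
\Pr(\bhc\ne\bc_m\mid\cA,\,\cC\in\cS)
=\frac{\Pr(\bhc\ne\bc_m,\,\cA,\,\cC\in\cS)}{\Pr(\cA,\,\cC\in\cS)}.
\end{equation}

\begin{lemma}\label{lem:sym}
For every Tanner graph, the joint distribution of $\bhc\oplus\bc_m$
and the indicator of $\cA$ is the same for all transmitted codewords
$\bc_m$.
\end{lemma}

The proof, which exchanges the symbols $0$ and $1$ on the support of
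$\bc_m$, is in the Appendix. The lemma applies to both parts of the
fraction \eqref{eq:ratio}, so in bounding them we take $\bc_m=\bzero$.
The output $\by$ is then independent of $\cC$.

\subsection{A lower bound on the acceptance probability}
\label{sec:den}
The denominator of \eqref{eq:ratio} is at least
\[
s=\Pr(\cA,\,\cC\in\tC),
\]
and $s$ is exactly the success probability of one trial in the
following test \cite[Algorithm~1]{GB}.

\begin{algorithm}\label{alg:test}
Perform $L$ independent trials.
\begin{enumerate}
\item In each trial, draw $\cC$ from $\cC^0$. If $LB(\cC)>\gamma$,
send $\bzero$ and run both decoders. The trial succeeds if
$LB(\cC)>\gamma$ and $\cA$ occurs.
\item Let $E$ be the number of failed trials and $\epsilon=E/L$. If
$\epsilon\ge1/2$, assert nothing. Otherwise return
\[
\xi(L,\epsilon)=1-2^{-L}\binom{L}{\epsilon L}(\epsilon L+1).
\]
\end{enumerate}
\end{algorithm}

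Confidence is meant in the sense of hypothesis testing, as
in~\cite{GB}. A nonrandom assertion \emph{holds with confidence level}
$\xi(L,\epsilon)$ if, whenever it is false,
\begin{equation}\label{eq:conf}
\Pr(E\le k)\le1-\xi(L,k/L)
\end{equation}
for all integers $0\le k<L/2$. In particular, a false assertion
receives a level of $1-\alpha$ or more with probability at most
$\alpha$: apply \eqref{eq:conf} to the largest $k$ which gives such a
level.

The assertion $s>1/2$ holds with confidence level $\xi(L,\epsilon)$.
Indeed, if $s\le1/2$ and $k<L/2$, then $s(1-s)\le1/4$ gives
\begin{align*}
\Pr(E\le k)&=\sum_{r=0}^{k}\binom Lr\bigl(s(1-s)\bigr)^r s^{L-2r}\\
&\le(k+1)\binom Lk2^{-L}.
\end{align*}

\subsection{An upper bound on the undetected error probability}
\label{sec:num}
Separately for each weight $h\in\{1,\dots,N\}$, choose $\lambda\ge0$,
$0<\rho\le1$ and a probability distribution $\psi$ on the output
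alphabet which is positive wherever $Q(y|0)$ is. All sums over outputs
are restricted to symbols with $Q(y|0)>0$. Define
\begin{align*}
u&=\sum_y\psi(y)^{1-1/\rho}\,Q(y|0)^{1/\rho},\\
v&=\sum_y\psi(y)^{1-1/\rho}\,Q(y|0)^{1/\rho-\lambda}\,Q(y|1)^{\lambda},
\end{align*}
and, with the conventions $0^0=1$ and $0\cdot\infty=0$,
\begin{equation}\label{eq:B}
B_h(a)=\bigl(e^{\delta\lambda}\,a\,u^{N-h}v^{h}\bigr)^{\rho}.
\end{equation}

\begin{lemma}\label{lem:num}
Let $a_h=\mathbb{E}\bigl[A_h\mathbf{1}\{\cC\in\cS\}\bigr]$. The
numerator of \eqref{eq:ratio} is at most $\sum_{h=1}^N B_h(a_h)$.
\end{lemma}

\begin{IEEEproof}
Let $F_h$ be the event that $\cC\in\cS$ and that $\cC$ contains a word
$\bc$ of weight $h$ with $e^{\delta}Q(\by|\bc)\ge Q(\by|\bzero)$. By
\eqref{eq:near}, the numerator is at most $\sum_{h=1}^N\Pr(F_h)$.

Fix $h$ and put $f(\by)=\Pr(F_h\mid\by)$. As $\cC$ is independent of
$\by$, the union bound gives
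\begin{equation}\label{eq:f}
f(\by)\le\sum_{\wt(\bc)=h}\Pr(\bc\in\cC,\,\cC\in\cS)
\left(\frac{e^{\delta}Q(\by|\bc)}{Q(\by|\bzero)}\right)^{\lambda},
\end{equation}
where $\bc$ ranges over all binary words of weight $h$. The
probabilities on the right add up to $a_h$.

Under the distribution $\Psi(\by)=\prod_i\psi(y_i)$, the function
$Q(\by|\bzero)f(\by)/\Psi(\by)$, taken as zero where
$Q(\by|\bzero)=0$, has mean $\Pr(F_h)$. Hence
\begin{align*}
\Pr(F_h)^{1/\rho}
&\le\sum_{\by}\Psi(\by)^{1-1/\rho}\,Q(\by|\bzero)^{1/\rho}f(\by)\\
&\le e^{\delta\lambda}\,a_h\,u^{N-h}v^{h}.
\end{align*}
The first line is Jensen's inequality for $t\mapsto t^{1/\rho}$,
together with $f^{1/\rho}\le f$. For the second, insert \eqref{eq:f}.
For each $\bc$ the sum over $\by$ factors, with a factor $u$ for each
zero of $\bc$ and a factor $v$ for each one. Thus
$\Pr(F_h)\le B_h(a_h)$.
\end{IEEEproof}

\subsection{Statement of the theorem}
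Let $\overline{A_h}$ and $\overline{A_h^{\cS}}$ be the averages of
$A_h$ over $\cC^0$ and over $\cS$, respectively.

\begin{theorem}\label{thm:main}
Let a codeword of a random code from $\cC^0$ be sent over a discrete
MBIOS channel and decoded by BP with fair tie-breaking. Let
$\delta\ge0$ and $\gamma>0$. With the confidence level
$\xi(L,\epsilon)$ returned by Algorithm~\ref{alg:test},
\begin{multline}\label{eq:main}
\Pr(\bhc\ne\bc_m\mid\cA,\,\cC\in\cS)\\
\le2\sum_{h=1}^N
B_h\Bigl(\min\bigl\{\overline{A_h},\overline{A_h^{\cS}}\bigr\}\Bigr)
\end{multline}
holds simultaneously for all $\tC\subseteq\cS\subseteq\cC^0$ and all
choices of $(\lambda,\rho,\psi)$ allowed in Section~\ref{sec:num}. In
particular, with this confidence level,
\begin{align}
\Pr(\bhc\ne\bc_m\mid\cA)
&\le2\sum_{h=1}^N B_h(\overline{A_h}),\label{eq:plain}\\
\Pr(\bhc\ne\bc_m\mid\cA,\,\cC\in\tC)
&\le2\sum_{\gamma<h\le N}B_h(\overline{A_h}).\label{eq:exp}
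\end{align}
\end{theorem}

\begin{IEEEproof}
By its definition, $a_h$ is at most $\overline{A_h}$ and equals
$\Pr(\cC\in\cS)\,\overline{A_h^{\cS}}\le\overline{A_h^{\cS}}$. The
function $B_h$ is nondecreasing. So if $s>1/2$, then \eqref{eq:ratio}
and Lemma~\ref{lem:num} give every instance of \eqref{eq:main}. If any
instance fails, then $s\le1/2$, and \eqref{eq:conf} holds by
Section~\ref{sec:den}. The special cases are $\cS=\cC^0$ and
$\cS=\tC$, since no code in $\tC$ has a word of weight
$1\le h\le\gamma$.
\end{IEEEproof}

\section{Discussion}\label{sec:disc}
Inequality \eqref{eq:plain} is the bound \cite[(25)--(26)]{GB}, with
the same free parameters, the same test and the same confidence level.
The endpoint $\rho=0$ listed there has meaning only as a limit, and
the inequalities persist in that limit.

For the expurgated ensemble, \cite{GB} substitutes the average spectrum
of $\tC$, which \eqref{eq:main} also permits. It then estimates this
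spectrum by $2\overline{A_h}$ for $h>\gamma$ \cite[(29)]{GB}. Since
$B_h(2a)=2^{\rho}B_h(a)$, each term of \eqref{eq:exp} improves on the
resulting term by the factor $2^{\rho}$. This gain is at most two, and
it calls for no new simulation. For example, the run reported
in~\cite{GB} with $600$ trials and no failures supports \eqref{eq:exp},
for the ensemble and channel tested there, at level $1-2^{-600}$.

Two further remarks concern the scope of the theorem.
\begin{itemize}
\item The low-weight terms cannot in general be dropped from
\eqref{eq:plain}, so the expurgated bound must be read as a statement
about screened codes. Suppose that some code in $\cC^0$ has a word
$\bc$ of weight $w$ with $0<2w\le\gamma$, and take a binary symmetric
channel with crossover probability $p\to0$. With probability of order
$p^w$, this code is drawn and $\bzero$ is received as $\bc$. The
receiver then sees a noiseless codeword, so BP returns $\bc$ and the
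AMLC holds. But for $\rho=1$ and $\lambda=1/2$ we have $u=1$ and
$v=2\sqrt{p(1-p)}$, so the sum over $h>\gamma$ is $o(p^w)$.

\item BP enters only through the relation \eqref{eq:equiv} in the
Appendix. The theorem therefore holds for every decoder satisfying
that relation, as was observed in~\cite{GB}. The LP enters only through
its optimal value, so no rule for choosing among several optimal
points is required.
\end{itemize}

\section{Conclusion}\label{sec:concl}
The error probability given the AMLC is a ratio of two probabilities
in the original ensemble. The Monte Carlo test bounds the denominator
from below, at its stated confidence level, and one change of measure
bounds the numerator from above. This proves the theorem of Goldenberg
and Burshtein for the original and the expurgated ensembles at the
same time.

\appendix[Proof of Lemma~\ref{lem:sym}]
Write $\bc=\bc_m$. Let $\bz$ be the channel output when $\bzero$ is
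sent, and set $y_i=(-1)^{c_i}z_i$. By channel symmetry, $\by$ is
distributed as the output when $\bc$ is sent, and
\begin{equation}\label{eq:relabel}
Q(y_i|b\oplus c_i)=Q(z_i|b),\qquad b\in\{0,1\}.
\end{equation}
Let $T$ replace $x_i$ by $1-x_i$ wherever $c_i=1$. On binary words $T$
adds $\bc$. It therefore permutes $\cC$ and, on the coordinates
$\cN_j$, permutes $\cC_j$. Being affine, it maps $\cP$ onto itself. By
\eqref{eq:relabel}, $D_{\by}(T\bx)=D_{\bz}(\bx)$, so the LP values for
$\by$ and $\bz$ are equal.

Now run BP on $\by$ and on $\bz$. By induction, every message into or
out of variable node $i$ satisfies
$\mu^{\by}(b\oplus c_i)=\mu^{\bz}(b)$. This is true of the initial
messages. It is preserved in \eqref{eq:var} by \eqref{eq:relabel}, and
in \eqref{eq:chk} by the substitution
$\bg\mapsto\bg\oplus\bc|_{\cN_j}$. Couple the fair coins so that their
outcomes at node $i$ differ by $c_i$. The decisions of the two runs
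then differ by $\bc$ at every iteration, the runs stop together, and
\begin{equation}\label{eq:equiv}
\bhc(\by)=\bhc(\bz)\oplus\bc=T\bhc(\bz).
\end{equation}
The two runs thus have the same error pattern. One output is a codeword
exactly when the other is, and the outputs have equal costs. By
\eqref{eq:amlc}, $\cA$ occurs in both runs or in neither.
\hfill$\blacksquare$

\end{document}
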